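# A SHORT WEIGHT-SPACE PROOF OF THE CONVERGENCE BOUND FOR PERSIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PERSIA (Anonymous, 2026) is an aggregation rule for personalized federated LoRA. Its main theorem bounds the clients' factor gradients up to a floor that is independent of the number of local steps. The original proof first shows that the factorized objective has a Lipschitz gradient, and then analyzes local training and aggregation in different variables. We prove the same theorem, with the same assumptions and constants, by applying one Taylor inequality for the original loss to both kinds of move. The argument takes about a page and never compares factor gradients at two points. It uses one fact about the server, the optimality of the shared subspace, which we also prove in a few lines.

## 1 INTRODUCTION

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a frozen matrix $W_0$ by adding a trainable low-rank product $BA$. In personalized federated learning, clients may share $A$ while each keeps its own $B$ (Guo et al., 2025). Anonymous (2026) introduced PERSIA for this protocol, showed that it chooses the shared factor optimally (their Proposition 3.1), and derived a stationarity bound for the resulting algorithm (their Theorem 4.4).

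**Challenges.** The loss is assumed smooth in the product, but SGD updates the factors. A step $(A',B')=(A+a,B+b)$ changes the product by

$$B'A'-BA=Ba+bA+ba. \tag{1}$$

The last term is quadratic in the stochastic gradient. Inserting (1) into a Taylor remainder therefore produces fourth powers of noise for which only a variance bound is given. The original proof avoids them by transferring smoothness to the factor space. It must then return to the weight space for aggregation, which can move the factors far while barely changing their product. This raises a question:

*Can the whole analysis stay in the weight space without losing any constant?*

It can, through two observations.

**(i)** The right side of (1) also equals $B'a+bA$, and the theorem already assumes that the *new* factor $B'$ is bounded. We use (1) in the linear Taylor term and this second form in the remainder. Only second moments appear, and the stated constant comes out directly.

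**(ii)** If the client is drawn at random, the stationarity measure, the aggregation error and the drift are all measured in one mean-square norm. The cost of aggregation then follows from Cauchy–Schwarz, and the drift bound from the triangle inequality.

**Contributions.**

- We give a short, self-contained proof of both parts of the convergence theorem, together with the optimality proposition.
- We remove the Lipschitz estimate for the factor gradient, the main computation in the original convergence analysis. Our argument applies even to losses for which that estimate is false.

## 2 RELATED WORK

**The original analysis.** The only earlier proof of the theorem that we know is in Appendices F and G of Anonymous (2026). It uses eight lemmas and the Eckart–Young–Mirsky theorem. The algorithm and the statements below are due to that paper. We also keep two of its ideas: charging each aggregation to the change in the product, and bounding that change by comparison with the previous shared factor. The identity $B'A'-BA=B'a+bA$ is the discrete product rule. It appears there too, inside the Lipschitz estimate of Lemma G.1(d).

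**Weight-space analyses of LoRA.** Guo et al. (2025) and Chen et al. (2025) already apply smoothness in the weight matrix to federated LoRA, under bounded-gradient assumptions. Mu & Klabjan (2026) give a descent lemma with cubic and quartic terms, and Wang et al. (2026) point out that a variance bound does not control these terms. The closest one-step inequality to ours is Lemma B.3 of Shou & Lei (2026), which absorbs the higher-order terms using a bound on every sample gradient. No such bound is assumed here, and we use the bound on $B'$ in its place. The last three papers allow unbounded factors, a harder setting that we do not address.

**Classical tools.** Summing SGD descent inequalities and tuning the step size as we do follows Ghadimi & Lan (2013). The eigenvalue argument in Appendix A is the usual proof of the trace principle of Fan (1949). Treating a client average as an expectation is a standard device.

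## 3 METHODOLOGY

We recall the algorithm and state the one property of it that the analysis needs. Statements are numbered as in Anonymous (2026).

### 3.1 THE PERSIA PROTOCOL

**Notation.** Client $i\in\{1,\dots,N\}$ has a differentiable loss $f_i:\mathbb R^{d\times k}\to\mathbb R$ and factors $x_i=(A_i,B_i)\in\mathbb R^{r\times k}\times\mathbb R^{d\times r}$, where $r\le\min\{d,k\}$. The initialization is fixed. Round $t\in\{0,\dots,T-1\}$ begins at $x_i^{t,0}=(A^t,B_i^t)$, with $A^t$ common to all clients.

**Client-side.** Each client obtains $x_i^{t,1},\dots,x_i^{t,\tau}$ by repeating

$$(A,B)\ \mapsto\ (A-\eta B^\top g,\ B-\eta\, gA^\top),$$

where $g$ is a fresh stochastic gradient of $f_i$ at $W_0+BA$. From $(A_i,B_i):=x_i^{t,\tau}$ it forms $Z_i:=(B_i^\top B_i)^{1/2}A_i$.

**Server-side.** Let $\tilde Z$ be the vertical stack of the $Z_i$, and let the columns of $V\in\mathbb R^{k\times r}$ be its top $r$ right singular vectors. The next round begins at

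$$x_i^{t+1,0}=(A^\star,B_i^\star):=(V^\top,\ B_iA_iV).$$

The *residual* of the round is $\mathcal R^t:=\sum_{j>r}\sigma_j^2(\tilde Z)$, where $\sigma_j(\tilde Z)$ is the $j$th largest singular value.

### 3.2 OPTIMALITY AND INVARIANCE

**Proposition 3.1** (Anonymous, 2026). *For all $A'\in\mathbb R^{r\times k}$ and $B_1',\dots,B_N'\in\mathbb R^{d\times r}$,*

$$\sum_i\|B_iA_i-B_i^\star A^\star\|_F^2\;=\;\mathcal R^t\;\le\;\sum_i\|B_iA_i-B_i'A'\|_F^2. \tag{2}$$

*The products $B_iA_i$ determine $\mathcal R^t$ and, up to ties among singular values, the range of $V$.*

The proof is in Appendix A.

## 4 CONVERGENCE ANALYSIS

Put $F_i(A,B):=f_i(W_0+BA)$. The squared norm of its gradient is

$$\mathcal G_i(A,B):=\|B^\top\nabla f_i(W_0+BA)\|_F^2+\|\nabla f_i(W_0+BA)A^\top\|_F^2.$$

**Assumption 4.1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm.*

**Assumption 4.2** (Noise). *Conditionally on the past, a stochastic gradient $g$ of $f_i$ at $W$ has mean $\nabla f_i(W)$ and satisfies $\mathbb E\|g-\nabla f_i(W)\|_F^2\le\sigma^2$.*

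**Assumption 4.3** (Bounded factors). *Almost surely, every iterate, before or after aggregation, lies in $\mathcal X:=\{(A,B):\|A\|_2\le\rho_A,\ \|B\|_2\le\rho_B\}$.*

The constants are those of the original statement:

$$G_\nabla:=\max_i\|\nabla f_i(W_0)\|_F+L\rho_A\rho_B\sqrt r,\qquad L_F:=G_\nabla+L(\rho_A+\rho_B)^2,$$

$$\Gamma^2:=G_\nabla^2+\sigma^2,\qquad \sigma_F^2:=(\rho_A^2+\rho_B^2)\sigma^2,\qquad \Phi:=\rho_B^4\Gamma^2,$$

$$D:=\frac1N\sum_i\Big(F_i(x_i^{0,0})-\min_{\mathcal X}F_i\Big).$$

We abbreviate

$$\bar{\mathcal R}_t:=\frac{\mathbb E\,\mathcal R^t}{N},\qquad \bar{\mathcal G}:=\frac1{NT\tau}\sum_{i=1}^N\sum_{t=0}^{T-1}\sum_{s=0}^{\tau-1}\mathbb E\,\mathcal G_i(x_i^{t,s}).$$

**Theorem 4.4** (Anonymous, 2026). *Let Assumptions 4.1 to 4.3 hold and let $0<\eta\le1/L_F$.*

**(i) Residual form.**

$$\bar{\mathcal G}\le\frac{2D}{\eta\tau T}+L_F\eta\sigma_F^2+\frac{2}{\eta\tau T}\sum_{t=0}^{T-1}\Big(G_\nabla\sqrt{\bar{\mathcal R}_t}+\frac L2\bar{\mathcal R}_t\Big). \tag{3}$$

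**(ii) Rate.** *Every round satisfies $\bar{\mathcal R}_t\le\Phi\eta^2\tau^2$. If $D$ and $H:=L_F\sigma_F^2+L\Phi\tau$ are positive and $\eta=\min\{1/L_F,\sqrt{2D/(\tau TH)}\}$, then*

$$\bar{\mathcal G}\le 2G_\nabla\sqrt\Phi+2\sqrt{\frac{2DH}{\tau T}}+\frac{2DL_F}{\tau T}. \tag{4}$$

The proof is in Appendix B.

**Discussion.** The proof takes only two things from Assumption 4.1: the upper Taylor bound

$$f_i(W+\delta)-f_i(W)\le\operatorname{tr}\big(\nabla f_i(W)^\top\delta\big)+\tfrac L2\|\delta\|_F^2, \tag{5}$$

and the bound $\|\nabla f_i(W_0+BA)\|_F\le G_\nabla$ on $\mathcal X$. The theorem therefore holds for any differentiable losses and any constants $L,G_\nabla\ge0$ with these two properties. An example is the concave loss $f_i(W)=-\|W-W_0\|_F^{3/2}$. Its factor gradient $\nabla_BF_i(A,\varepsilon B)$ scales as $\sqrt\varepsilon$ when $BA\ne0$, so it is not Lipschitz on $\mathcal X$. Thus our proof does not use the original Lipschitz estimate even implicitly.

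As in the original, the statement concerns one layer. For several layers, read the factors and gradients as block-diagonal matrices, sum (2) over the blocks, and use the total rank in $G_\nabla$. The proof is unchanged.

## 5 CONCLUSION

The convergence theorem for PERSIA follows from one Taylor inequality summed along the trajectory of a random client. Writing the change of the product in two ways handles the local steps. The equality and the inequality in (2) handle aggregation in parts (i) and (ii), respectively.

## A PROOF OF THE PROPOSITION

The matrix $S:=\tilde Z^\top\tilde Z=\sum_i(B_iA_i)^\top(B_iA_i)$ depends only on the products, which gives the invariance claim. Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be its eigenvalues, with orthonormal eigenvectors $v_j$ such that $V=[v_1,\dots,v_r]$. Then $\mathcal R^t=\sum_{j>r}\lambda_j$, and every orthogonal projector $Q$ satisfies

$$\sum_i\|B_iA_iQ\|_F^2=\operatorname{tr}(SQ)=\sum_j\lambda_j\|Qv_j\|_2^2. \tag{6}$$

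Taking $Q=I-VV^\top$ gives the equality in (2).

For the inequality, let $Q$ project onto $\ker A'$. The weights $\|Qv_j\|_2^2$ lie in $[0,1]$ and sum to $\dim\ker A'\ge k-r$. Hence (6) is at least the sum of the $k-r$ smallest eigenvalues, which is $\mathcal R^t$. Since $B_iA_iQ=(B_iA_i-B_i'A')Q$, it is also at most $\sum_i\|B_iA_i-B_i'A'\|_F^2$. ∎

## B PROOF OF THE THEOREM

### B.1 SETTING AND NOTATION

Draw a client $i$ uniformly, once and independently of the run, and drop its index. Expectations now include the average over clients. For random matrices, set

$$\langle X,Y\rangle:=\mathbb E\operatorname{tr}(X^\top Y),\qquad \|X\|:=\langle X,X\rangle^{1/2}.$$

Norms with a subscript keep their pathwise meaning.

A *move* $(A,B)\to(A',B')$ is either a local step or an aggregation. For any move, put

$$M:=\nabla f(W_0+BA),\qquad \delta:=B'A'-BA,\qquad \Delta:=\mathbb E\big[F(A',B')-F(A,B)\big].$$

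Since $\|BA\|_F\le\sqrt r\,\|BA\|_2\le\rho_A\rho_B\sqrt r$, Assumption 4.1 gives $\|M\|_F\le G_\nabla$ almost surely. It also gives (5), by integrating the gradient along a segment. Taking expectations in (5),

$$\Delta\le\langle M,\delta\rangle+\tfrac L2\|\delta\|^2. \tag{7}$$

### B.2 PROOF OF THEOREM 4.4

**Part (i).** For an aggregation in round $t$, the equality in (2) says that $\|\delta\|^2=\bar{\mathcal R}_t$. By (7) and Cauchy–Schwarz,

$$\Delta\le G_\nabla\sqrt{\bar{\mathcal R}_t}+\tfrac L2\bar{\mathcal R}_t. \tag{8}$$

For a local step, write

$$a:=-\eta B^\top g,\qquad b:=-\eta\,gA^\top,\qquad u:=\|a\|^2+\|b\|^2,$$

and let $\gamma:=\mathbb E\,\mathcal G(A,B)=\|B^\top M\|^2+\|MA^\top\|^2$. Given the client and the past, $A$, $B$ and $M$ are fixed and $e:=g-M$ has mean zero. Therefore

$$\langle M,Ba+bA\rangle=-\eta\gamma,\qquad u=\eta^2\big(\gamma+\|B^\top e\|^2+\|eA^\top\|^2\big)\le\eta^2(\gamma+\sigma_F^2).$$

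Substitute $\delta=Ba+bA+ba$ in the first term of (7), and $\delta=B'a+bA$ in the second. Since $\|B'\|_2\le\rho_B$ and $\|A\|_2\le\rho_A$,

$$\begin{aligned}
\Delta&\le-\eta\gamma+G_\nabla\|a\|\|b\|+\tfrac L2\big(\rho_B\|a\|+\rho_A\|b\|\big)^2\\
&\le-\eta\gamma+\tfrac12L_Fu\\
&\le-\tfrac12\eta\gamma+\tfrac12L_F\eta^2\sigma_F^2.
\end{aligned} \tag{9}$$

The second line uses $\|a\|\|b\|\le u/2$ and $\|a\|,\|b\|\le\sqrt u$. The third uses $L_F\eta\le1$.

Add (8) over the $T$ aggregations and (9) over the $\tau T$ local steps. The left sides sum to $\mathbb E[F(x^{T,0})-F(x^{0,0})]\ge-D$, and the values of $\gamma$ sum to $\tau T\bar{\mathcal G}$. Rearranging and dividing by $\eta\tau T/2$ gives (3).

**Part (ii).** Each local step has $\|g\|^2=\|M\|^2+\|e\|^2\le\Gamma^2$, so $\|a\|\le\eta\rho_B\Gamma$. Apply the inequality in (2) to the shared factor $A^t$ and the left factors $B_i^{t,\tau}$. As $A^{t,\tau}-A^t$ is a sum of $\tau$ increments $a$, the triangle inequality gives

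$$\sqrt{\bar{\mathcal R}_t}\le\big\|B^{t,\tau}(A^{t,\tau}-A^t)\big\|\le\rho_B\cdot\tau\cdot\eta\rho_B\Gamma=\eta\tau\sqrt\Phi.$$

This is the residual bound. Inserting it into (3) yields

$$\bar{\mathcal G}\le2G_\nabla\sqrt\Phi+\eta H+\frac{2D}{\eta\tau T}.$$

With $\eta_\star:=\sqrt{2D/(\tau TH)}$, the stated step size satisfies $\eta\le\eta_\star$ and $1/\eta\le1/\eta_\star+L_F$. Since $\eta_\star H=2D/(\eta_\star\tau T)=\sqrt{2DH/(\tau T)}$, this proves (4). ∎
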